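# Optimistic Learning without Self-Duality: Homogeneous Cone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Barakat, Lin, Lazarsfeld and Varvitsiotis proved that optimistic online learning finds an $\varepsilon$-saddle point of a smooth zero-sum game over symmetric cones of rank $r$ in $O(\log r/\varepsilon)$ rounds. Symmetric cones are the cones that are both homogeneous and self-dual. We remove self-duality. Over arbitrary homogeneous cones of rank $r$, uncoupled optimistic dynamics need $O(\log^7 r/\varepsilon)$ rounds, whatever the dimension. To our knowledge, the best earlier bound in terms of the rank was $O(r/\varepsilon)$, obtained from hyperbolic smoothing. On symmetric cones our theorem recovers the bound of Barakat et al. with the same constant. The main step is a dimension-free martingale inequality for homogeneous cones, which yields a strongly convex regularizer of polylogarithmic range. Its proof also gives an explicit method with duality gap $O(\log^5 r\,\log^2 T/T)$ after $T$ iterations.

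## 1 Introduction

Covariance matrices with nested block-arrow sparsity form a convex cone whose linear symmetries act transitively on its interior. So do the partial matrices with the same pattern that have a positive semidefinite (PSD) completion. Cones with this property are called *homogeneous* (Vinberg, 1963; Tunçel and Vandenberghe, 2023). The self-dual ones are the symmetric cones, which come from a short list of building blocks. The others occur in continuous families.

We study games in which each player chooses a point in a compact base $\Delta_{\mathcal K}$ of a homogeneous cone $\mathcal K$. The central case is
$$
\min_{x\in\Delta_{\mathcal K_1}}\ \max_{y\in\Delta_{\mathcal K_2}} f(x,y), \tag{1}
$$
where $f$ is convex-concave and has an $L$-Lipschitz gradient in the norms induced by the cones.

For symmetric cones of rank at most $r$, the main theorem of Barakat et al. (2026) solves (1) to accuracy $\varepsilon$ in $O(L\log r/\varepsilon)$ rounds. Their proof rests on the entropy of a Euclidean Jordan algebra, and they list the extension beyond symmetric cones as future work. A homogeneous cone that is not symmetric has no such algebra.

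A substitute is available. Homogeneous cones are hyperbolicity cones (Güler, 1997), so one can use the smoothing of Renegar (2019). This replaces $\log r$ by the logarithm of the degree of a hyperbolic polynomial. But the least possible degree can be $2^{r-1}$ (Example 3), and the bound is then linear in the rank. We show that this exponential loss can be avoided.

| Strategy cones | Result | Rounds, in units of $L/\varepsilon$ |
|---|---|---|
| Symmetric | Barakat et al. (2026) | $O(\log r)$ |
| Homogeneous | Optimistic learning with Renegar's smoothing | $O(\log\deg)$, of order $r$ in the worst case |
| Homogeneous | Theorem 6 | $O(\min\{\log\deg,\ \log^7 r\})$ |

The paper makes three contributions.

- **A regularizer for every homogeneous cone.** We prove a martingale inequality whose constant is polylogarithmic in the rank and independent of the dimension (Theorem 3). It gives a 1-strongly convex regularizer of range $O(\log^7 r)$. On every such cone a range of order $\log r$ is necessary (Theorem 4).
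- **Guarantees in games.** With this regularizer, the sum of the players' regrets is bounded independently of the horizon (Theorem 5), and averaged play solves (1) at the rate in the table (Theorem 6).
- **An explicit method.** The regularizer is defined by a variational formula. We also solve (1) using only triangular matrix arithmetic and semidefinite programs, with a similar bound (Theorem 7).

The improvement is asymptotic in the rank. Our constants are large, and we do not expect the exponent 7 to be optimal. Related work and proofs are in the appendices.

## 2 Preliminaries: Homogeneous Cones, Triangular Algebras, and Norms

**Cones and bases.** Let $V$ be a finite-dimensional real vector space. Let $\mathcal K\subset V^*$ be a closed, pointed convex cone with nonempty interior, and let $\mathcal K^*\subset V$ be its dual. The cone $\mathcal K$ is *homogeneous* if its linear automorphisms act transitively on its interior. In that case $\mathcal K^*$ is homogeneous and has the same rank (Vinberg, 1963). For symmetric cones this rank is the Jordan rank.

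Fix any $e\in\operatorname{int}\mathcal K^*$ and put
$$
\Delta_{\mathcal K}=\{x\in\mathcal K:\langle e,x\rangle=1\},\qquad
\lambda_{\max}(X)=\max_{x\in\Delta_{\mathcal K}}\langle X,x\rangle,\qquad
\|X\|=\max_{x\in\Delta_{\mathcal K}}|\langle X,x\rangle| .
$$
Write $\|\cdot\|_1$ for the dual norm on $V^*$. For a symmetric cone with Jordan identity $e$, the set $\Delta_{\mathcal K}$ is the generalized simplex, and $\|\cdot\|$ and $\|\cdot\|_1$ are the trace-$\infty$ and trace-1 norms.

**Matrix realization.** We use the following form of the realization theorem of Ishi (2015). Suppose $\mathcal K^*$ is homogeneous of rank $r$. Then there are a decomposition $\mathbb R^D=\mathbb R^{n_1}\oplus\dots\oplus\mathbb R^{n_r}$, with coordinate projections $E_1,\dots,E_r$, and a linear space $\mathcal T$ of $D\times D$ matrices, with these properties:

- **(T1)** $\mathcal T$ is an algebra containing $E_1,\dots,E_r$. Its elements are block upper triangular, and their diagonal blocks are multiples of the identity.
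- **(T2)** For each $a\in\mathcal T$ there is $g\in\mathcal T$ with $a^\top a=g+g^\top$.
- **(T3)** After a linear isomorphism, $V=\{g+g^\top:g\in\mathcal T\}$ and $\mathcal K^*$ is the set of PSD matrices in $V$.

Conversely, every algebra satisfying (T1) and (T2) defines a homogeneous cone of rank $r$ in this way. Ishi states (T1) and (T2) block by block for the transposed matrices, as his conditions (V1)–(V3).

By homogeneity we may take $e=I$. Then $\lambda_{\max}$ is the largest eigenvalue and $\|\cdot\|$ is the operator norm, a notation we use for all matrices. The size $D$ cannot be bounded in terms of $r$. Throughout,
$$k=\max\{1,\lceil\log_2 r\rceil\}.$$

**A Hilbert norm.** Define the positive functional $\tau(Y)=\sum_j \operatorname{Tr}(E_jY)/n_j$. Let $\langle a,b\rangle_2=\tau(a^\top b)$, with norm $\|\cdot\|_2$. If $x\in\mathcal TE_j$, then (T2) shows that $x^\top x$ is a multiple of $E_j$, so $\|x\|_2=\|x\|$. Since $aa^\top=\sum_j(aE_j)(aE_j)^\top$, we obtain
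$$
\|a\|\le\|a\|_2\le\sqrt r\,\|a\|,\qquad \|ab\|_2\le\|a\|\,\|b\|_2\qquad(a,b\in\mathcal T). \tag{2}
$$
The analogous inequality $\|ab\|_2\le\|a\|_2\|b\|$ is false in general, and we never use it.

**Triangular part.** Each $H\in V$ equals $h+h^\top$ for a unique $h\in\mathcal T$, and
$$
\|h\|\le(k+\tfrac12)\|H\|\le\tfrac32k\|H\|. \tag{3}
$$
This is the classical bound on triangular truncation. To see it, bisect $\{1,\dots,r\}$ recursively. At each of the $k$ scales, the off-diagonal blocks have disjoint rows and disjoint columns, so their sum has norm at most $\|H\|$. The diagonal contributes at most $\|H\|/2$.

**Hyperbolic degree.** Let $\deg\mathcal K^*$ be the least degree of a hyperbolic polynomial whose closed hyperbolicity cone is $\mathcal K^*$. For a symmetric cone, the Jordan determinant shows that $\deg\mathcal K^*\le r$.

## 3 Homogeneous Cone Games

There are $N$ players. Player $i$ chooses $x_i\in\Delta_{\mathcal K_i}$, where $\mathcal K_i$ is homogeneous of rank $r_i$. The payoff $u_i(x)$ is concave and differentiable in $x_i$. When the profile $x^t$ is played, player $i$ observes only $m_i^t=m_i(x^t)$, where $m_i=\nabla_{x_i}u_i$. The player's regret is
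$$
\mathrm{Reg}_i(T)=\max_{x_i\in\Delta_{\mathcal K_i}}\sum_{t=1}^T\big(u_i(x_i,x_{-i}^t)-u_i(x^t)\big).
$$
We use the smoothness assumption of Barakat et al.

**Assumption 1.** For all profiles $x,y$ and all $i$, we have $\|m_i(x)-m_i(y)\|\le L_i\sum_j\|x_j-y_j\|_1$.

### 3.1 Examples

**Example 1 (Symmetric cones).** Games over simplices, Euclidean balls and density matrices are homogeneous cone games.

**Example 2 (Sparse covariance matrices).** The strategies may be trace-one PSD matrices with a nested block-arrow pattern. They may also be trace-one partial matrices with that pattern that have a PSD completion.

**Example 3 (A cone of exponential degree).** Index a basis $(v_F)$ by the sets $F\subseteq\{1,\dots,r\}$ that contain $r$. Let $E_l$ project onto the span of the $v_F$ with $\min F=l$. For $W\subseteq\{1,\dots,l-1\}$, let $a_{l,W}$ send $v_F$ to $v_{F\cup W}$ if $\min F=l$, and to zero otherwise. The span of these matrices satisfies (T1) and (T2). The resulting cone has rank $r$ and $\deg\mathcal K^*=2^{r-1}$ (Appendix E).

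## 4 Optimistic Updates over Homogeneous Cones

We obtain a regularizer from martingales, following Pisier (1975) and Srebro, Sridharan and Tewari (2011). Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. A *tree* is a finite sequence $(H_t)$ in $V$ in which $H_t$ is a function of $\epsilon_1,\dots,\epsilon_{t-1}$. Define
$$
U(X)=\sup_{\text{trees}}\ \mathbb E\Big[\lambda_{\max}\Big(X+\sum_t\epsilon_tH_t\Big)-\frac12\sum_t\|H_t\|^2\Big],\qquad R(\mathcal K)=U(0).
$$
Theorem 4 below shows that $R(\mathcal K)$ is finite. Our regularizer is the convex conjugate $\Phi=U^*$. It depends only on the strategy set.

Each player runs optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013). In a preliminary round the player uses $x^0=\arg\min\Phi$ and observes $m^0$. For $t\ge1$ the player uses
$$
x^t=\operatorname*{argmax}_{x\in\Delta_{\mathcal K}}\Big\{\eta\Big\langle\sum_{s=1}^{t-1}m^s+m^{t-1},\,x\Big\rangle-\Phi(x)\Big\}. \tag{OFTRL}
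$$

**Proposition 2.** The function $\Phi$ has domain $\Delta_{\mathcal K}$, takes values in $[-R(\mathcal K),0]$ there, and is 1-strongly convex for $\|\cdot\|_1$. For every sequence $(m^t)$ and every $x\in\Delta_{\mathcal K}$, the iterates of (OFTRL) satisfy
$$
\sum_{t=1}^T\langle m^t,x-x^t\rangle\le\frac{R(\mathcal K)}\eta+\eta\sum_{t=1}^T\|m^t-m^{t-1}\|^2-\frac1{4\eta}\sum_{t=1}^T\|x^t-x^{t-1}\|_1^2 .
$$

This proposition follows from standard arguments. The new work lies in bounding $R(\mathcal K)$.

## 5 Regret Analysis and Convergence of Averaged Play

### 5.1 A Martingale Inequality and the Range of the Regularizer

**Theorem 3.** Let $\mathcal K$ be homogeneous of rank $r$, and let $T$ be a multiple of $2^{14k}$. Every tree $H_1,\dots,H_T$ with $\|H_t\|\le1$ satisfies
$$
\mathbb E\Big\|\sum_{t=1}^T\epsilon_tH_t\Big\|\le183\,k^{7/2}\sqrt T .
$$

The usual matrix martingale inequalities give $\sqrt{T\log D}$. To eliminate $D$, we pass to triangular parts and split each increment in two, using a right multiplier computed from the past. The first parts have a sum of small operator norm. The second parts form a new martingale with at most half the expected squared $\|\cdot\|_2$-norm. After $k$ repetitions the factor $\sqrt r$ in (2) has been cancelled, and the Hilbert norm controls what remains. A separate lemma on the square function removes all logarithms of $T$.

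**Theorem 4 (Range of the regularizer).** Every homogeneous cone of rank $r$ satisfies
$$
\tfrac12\lfloor\log_2r\rfloor\ \le\ R(\mathcal K)\ \le\ \min\big\{\ln\deg\mathcal K^*,\ 7\cdot10^4\,k^7\big\}.
$$
Moreover, every closed function that is 1-strongly convex on $\Delta_{\mathcal K}$ for $\|\cdot\|_1$ has range at least $R(\mathcal K)$.

The term $\ln\deg\mathcal K^*$ comes from Renegar (2019). The bound by $k^7$ is the new part.

### 5.2 Sum of Regrets

**Theorem 5.** Under Assumption 1, let $\Lambda=(N\sum_iL_i^2)^{1/2}$. If all players run (OFTRL) with $\eta=1/(2\Lambda)$, then for every $T$,
$$
\sum_{i=1}^N\mathrm{Reg}_i(T)\le2\Lambda\sum_{i=1}^NR(\mathcal K_i).
$$

### 5.3 Two-Player Zero-Sum Games

Take $N=2$ and $u_2=-u_1=f$. The duality gap of a pair $(\bar x,\bar y)$ is
$$\operatorname{gap}(\bar x,\bar y)=\max_yf(\bar x,y)-\min_xf(x,\bar y).$$
A pair with gap at most $\varepsilon$ is an $\varepsilon$-saddle point, and each of its two strategies is $\varepsilon$-optimal.

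**Theorem 6 (Main theorem).** Let $\mathcal K_1,\mathcal K_2$ be homogeneous cones of ranks $r_1,r_2\ge2$, and let Assumption 1 hold. Suppose both players run (OFTRL) with $\eta=1/\big(2\sqrt{2(L_1^2+L_2^2)}\big)$. Then the averages $\bar x_T,\bar y_T$ of rounds $1,\dots,T$ have duality gap at most $\varepsilon$ whenever
$$
T\ \ge\ \frac{2\big(R(\mathcal K_1)+R(\mathcal K_2)\big)\sqrt{2(L_1^2+L_2^2)}}{\varepsilon}.
$$
In particular, in every dimension it suffices to take
$$
T=O\!\left(\frac{(\log^7r_1+\log^7r_2)\sqrt{L_1^2+L_2^2}}{\varepsilon}\right).
$$

For symmetric cones $R(\mathcal K_i)\le\ln r_i$, so the first display recovers the iteration bound of Barakat et al. For the cones of Example 3, it replaces the factor $(r-1)\ln2$ given by hyperbolic smoothing with $O(\log^7r)$.

## 6 An Explicit Method for Min-Max Problems

Theorem 6 counts rounds of play, and we do not know how to evaluate $\Phi$ efficiently. The splitting behind Theorem 3, however, can be run as an algorithm.

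**Theorem 7.** In the setting of Theorem 6, let $r=\max\{r_1,r_2\}$ and $L=\max\{L_1,L_2\}$. Suppose matrix realizations of the two cones are given. For every power of two $T\ge2$, the deterministic method of Appendix D returns a pair with
$$
\operatorname{gap}(\bar x,\bar y)\le\frac{6000\,L\,k^5(\log_2T)^2}{T}.
$$
Each of its $T$ iterations uses two gradient evaluations, $O(k\log T)$ matrix products and inversions, and the solutions of two semidefinite programs of size polynomial in the realizations.

Unlike the dynamics of Theorem 6, this method is centralized.

## 7 Conclusion

Homogeneity alone gives a $1/\varepsilon$ rate with polylogarithmic dependence on the rank. Some such structure is needed. For the cone over the cube $[-1,1]^d$, the tree of coordinate vectors shows that $R\ge d/2$, although this cone has only $2d$ facets.

Two questions remain open. Does $R(\mathcal K)=O(\log r)$ hold for all homogeneous cones, matching the lower bound in Theorem 4? And is there a regularizer of polylogarithmic range with closed-form updates?

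## Appendix A. Related Work

**Learning over cones.** Canyakmaz et al. (2023) introduced multiplicative weights over symmetric cones. Barakat et al. (2026) added optimism, using the analysis of Syrgkanis et al. (2015). Our passage from a regularizer to Theorems 5 and 6 uses that same analysis. Other recent work concerns bilinear games on particular symmetric cones. It includes last-iterate convergence (Cai et al., 2025), fewer matrix-vector products (Karmarkar et al., 2026), and lower bounds for optimistic matrix methods (Su et al., 2026).

**Homogeneous and hyperbolic cones.** Renegar's smoothing is the closest earlier result that covers all homogeneous cones. Their defining polynomials were already known to have exponential degree in some cases (Nakashima, 2024). We verify Example 3 only to keep the comparison self-contained. Self-concordant barriers also lead to polynomial dependence on the rank, because the optimal barrier parameter equals $r$ (Güler and Tunçel, 1998).

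**Techniques.** The multiplier $(I+g)^{-1}$ below is a triangular version of the analytic cut-off functions used in Hardy spaces, for example by Bourgain (1984). Bounding a matrix martingale through square functions goes back to Pisier and Xu (1997). Appendix D converts a pathwise martingale inequality into a learner, in the spirit of Foster et al. (2018). It combines this learner with a step modeled on Solodov and Svaiter (1999) and Nesterov (2023).

## Appendix B. Proof of Theorem 3

### B.1 Cut-offs

Let $\mathcal C$ be the set of $\phi\in\mathcal T$ with $\|\phi\|\le1$ and positive diagonal entries. Define the *defect* $\operatorname{df}(\phi)=\tau(I-\phi)$. Diagonal entries of triangular matrices multiply. Hence $\mathcal C$ is closed under products, and
$$
\operatorname{df}(\phi\phi')\le\operatorname{df}(\phi)+\operatorname{df}(\phi'),\qquad
\|I-\phi\|_2^2=r-2\tau(\phi)+\|\phi\|_2^2\le2\operatorname{df}(\phi). \tag{4}
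$$
The inverse of an invertible element of $\mathcal T$ is a polynomial in that element, so it lies in $\mathcal T$.

**Lemma 8.** Let $A\in\mathcal T$ and $\gamma>0$. Take $g\in\mathcal T$ with $g+g^\top=A^\top A/\gamma$, and set $\phi=(I+g)^{-1}$. Then $\phi\in\mathcal C$ and $\operatorname{df}(\phi)\le\|A\|_2^2/(2\gamma)$. Moreover, for every $B\in\mathcal T$,
$$
(A+B\phi)(A+B\phi)^\top\preceq AA^\top+BB^\top+\gamma I .
$$

*Proof.* The diagonal scalars $g_j$ of $g$ are nonnegative. So $I+g$ is invertible, and
$$\operatorname{df}(\phi)=\sum_j\frac{g_j}{1+g_j}\le\tau(g)=\frac{\|A\|_2^2}{2\gamma}.$$
From $(I+g)(I+g)^\top\succeq I+A^\top A/\gamma$ we get $\phi(I+A^\top A/\gamma)\phi^\top\preceq I$. In particular $\|\phi\|\le1$. Apply $C+C^\top\preceq\gamma I+CC^\top/\gamma$ with $C=B\phi A^\top$. This gives
$$
(A+B\phi)(A+B\phi)^\top\preceq AA^\top+\gamma I+B\phi(I+A^\top A/\gamma)\phi^\top B^\top,
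$$
and the last term is at most $BB^\top$. ∎

The complement $I-\phi$ of a product of cut-offs may have norm well above 1, which is too much for repeated splitting. The next lemma corrects this.

**Lemma 9.** Let $\phi\in\mathcal C$ and $0<\delta<1$. Set $\chi=\delta(I-(1-\delta)\phi)^{-1}$. Then $\chi\in\mathcal C$, and
$$
\operatorname{df}(\chi)\le\frac{1-\delta}\delta\operatorname{df}(\phi),\qquad\|I-\chi\phi\|^2\le\frac1{1-\delta}.
$$

*Proof.* Put $c=1-\delta$. The Neumann series gives $\|\chi\|\le1$. A diagonal scalar $p\in(0,1]$ of $\phi$ gives the diagonal scalar $\delta/(1-cp)>0$ of $\chi$, and $1-\delta/(1-cp)\le c(1-p)/\delta$. This proves the defect bound.

Next, $I-\chi\phi=(I-\phi)(I-c\phi)^{-1}$. The norm bound follows because, for every vector $v$,
$$
\|(I-c\phi)v\|^2-c\|(I-\phi)v\|^2=(1-c)\big(\|v\|^2-c\|\phi v\|^2\big)\ge0.\qquad∎
$$

### B.2 One splitting step

Call a quantity indexed by $t$ *predictable* if it depends only on $d_1,\dots,d_{t-1}$. Write $\mathbb E_t$ for conditional expectation given the history up to time $t$. All random variables in this appendix take finitely many values.

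**Lemma 10.** Fix $n=2^S$ with $S\ge1$, and fix $\sigma>0$ and $0<\delta<1$. To each sequence $d_1,\dots,d_n\in\mathcal T$ one can assign predictable $\psi_t\in\mathcal T$ and predictable linear functionals $\ell_t$ with the following properties.

(a) $\|\psi_t\|^2\le1/(1-\delta)$.

(b) $\big\|\sum_td_t(I-\psi_t)\big\|^2\le\big\|\sum_td_td_t^\top\big\|+3\sigma^2S^2n/\delta$.

(c) If $\|d_t\|\le\sigma$ for all $t$, then $\sum_t\|d_t\psi_t\|_2^2\le\frac12\sum_t\|d_t\|_2^2+\sum_t\ell_t(d_t)$.

(d) If $(d_t)$ is random with $\mathbb E_{t-1}d_t=0$ and $\mathbb E_{t-1}d_t^\top d_t\preceq\sigma^2I$, then $\mathbb E\sum_t\|d_t\psi_t\|_2^2\le\frac12\mathbb E\sum_t\|d_t\|_2^2$.

*Proof.* **Construction.** Put $\Gamma=6\sigma^2S/\delta$. A dyadic interval $J\subseteq\{1,\dots,n\}$ with $|J|\ge2$ has an earlier half $J^-$ and a later half $J^+$. Make the following definitions.

- $\phi_J$ is the cut-off of Lemma 8 for $A=A_{J^-}$ and $\gamma=\Gamma|J^-|$, and $A_J=A_{J^-}+A_{J^+}\phi_J$.
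- $\phi_t$ is the product of the $\phi_J$ with $t\in J^+$, with shorter intervals on the left. An empty product is $I$.
- $\chi_t$ is obtained from $\phi_t$ by Lemma 9. We set $A_{\{t\}}=d_t\chi_t$ and $\psi_t=I-\chi_t\phi_t$.

If $t\in J^+$, then $J^-$ ends before $t$. So these objects are well defined by induction on $t$, and $\phi_t,\chi_t,\psi_t$ are predictable. Lemma 9 gives (a).

Unfolding the recursion gives $A_J=\sum_{t\in J}d_tc_{t,J}$. Here $c_{t,J}\in\mathcal C$ is $\chi_t$ times those factors of $\phi_t$ whose intervals are contained in $J$. It is predictable. For the full interval, $c_{t,J}=I-\psi_t$.

**Operator norm.** Apply Lemma 8 at every dyadic interval. At each of the $S$ scales the parameters $\gamma$ add up to $\Gamma n/2$. At the leaves, $A_{\{t\}}A_{\{t\}}^\top\preceq d_td_t^\top$. Since $\Gamma Sn/2=3\sigma^2S^2n/\delta$, this proves (b).

**Hilbert norm.** Let $\beta_t=\sum_{J:\,t\in J^+}\operatorname{df}(\phi_J)$. By (4) and Lemma 9, $\operatorname{df}(c_{t,J})\le\beta_t/\delta$, and so
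$$
\|I-c_{t,J}\|_2^2\le2\beta_t/\delta. \tag{5}
$$
Put $\mathcal E=\sum_t\|d_t\|_2^2$ and $\mathcal R=(2\sigma^2/\delta)\sum_t\beta_t$. By Lemma 8 and $|J^+|=|J^-|$,
$$
\mathcal R=\frac{2\sigma^2}\delta\sum_J|J^+|\operatorname{df}(\phi_J)\le\frac1{6S}\sum_J\|A_{J^-}\|_2^2. \tag{6}
$$
Expanding the squares gives
$$
\sum_J\|A_{J^-}\|_2^2=\sum_J\sum_{t\in J^-}\|d_tc_{t,J^-}\|_2^2+4S\sum_t\ell_t(d_t), \tag{7}
$$
where we define the predictable functional
$$
\ell_t(d)=\frac1{2S}\sum_{J:\,t\in J^-}\Big\langle\sum_{s\in J^-,\,s<t}d_sc_{s,J^-},\ d\,c_{t,J^-}\Big\rangle_2 .
$$
Under the hypothesis of (c), inequalities (2) and (5) give
$$
\|d_t\psi_t\|_2^2\le2\sigma^2\beta_t/\delta,\qquad\|d_tc_{t,J^-}\|_2^2\le2\|d_t\|_2^2+4\sigma^2\beta_t/\delta. \tag{8}
$$
Each $t$ lies in at most $S$ of the intervals $J^-$. Hence (6)–(8) yield
$$
\mathcal R\le\tfrac13(\mathcal E+\mathcal R)+\tfrac23\sum_t\ell_t(d_t),\qquad\text{that is,}\qquad\mathcal R\le\tfrac12\mathcal E+\sum_t\ell_t(d_t).
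$$
Since $\sum_t\|d_t\psi_t\|_2^2\le\mathcal R$ by (8), this proves (c).

Under the hypothesis of (d), every predictable $b$ satisfies
$$\mathbb E_{t-1}\|d_tb\|_2^2=\tau\big(b^\top\mathbb E_{t-1}[d_t^\top d_t]\,b\big)\le\sigma^2\|b\|_2^2.$$
So (8) holds in expectation. Also $\mathbb E\,\ell_t(d_t)=0$. The same calculation, taken in expectation, proves (d). ∎

### B.3 The square function

The next lemma lets us apply Lemma 10 with only $14k$ scales, however long the martingale is.

**Lemma 11.** Let $q=2^k$ and $n=q^{14}$. Let $d_1,\dots,d_n\in\mathcal T$ be adapted, and put $x_{t,j}=d_tE_j$. Suppose that for all $t$ and $j$,
$$
\mathbb E_{t-1}d_td_t^\top\preceq I,\qquad\mathbb E_{t-1}\|x_{t,j}\|^2\le1,\qquad\mathbb E_{t-1}\|x_{t,j}\|^4\le3 .
$$
Then $\mathbb E\|\sum_td_td_t^\top\|\le(8k+10)n$.

*Proof.* We first record an invariance property. Let $x\in\mathcal TE_i$ and $y\in\mathcal TE_j$ with $i<j$. Write $(x+y)^\top(x+y)=g+g^\top$ by (T2). Then $x^\top y=E_igE_j\in\mathcal T$. Therefore
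$$
\text{left multiplication by }xx^\top\text{ maps }\mathcal TE_j\text{ into itself.} \tag{9}
$$
Recall also that on $\mathcal TE_j$ the operator norm equals the Hilbert norm $\|\cdot\|_2$.

**Setup.** Divide time into $q$ epochs of length $b=n/q$, and put $\kappa=4(k+1)b$. For $1\le p\le q$ define
$$
Q_{t,j}=\sum_{i\le j}x_{t,i}x_{t,i}^\top,\qquad Z_{p,j}=\sum_{t\le pb}(Q_{t,j}-\mathbb E_{t-1}Q_{t,j}),\qquad P_{p,j}=\kappa(p+j)I-Z_{p,j-1}.
$$
Then $Z_{p,0}=0$ and $Q_{t,r}=d_td_t^\top$. Minkowski's inequality gives $\mathbb E_{t-1}\|Q_{t,j}\|^2\le3q^2$.

For $t$ in an epoch $p'\le p$, set
$$
y_{t,p,j}=\big(P_{p',j}+\kappa(p-p')I\big)^{-1}x_{t,j}\quad\text{if }P_{p',j}\succeq\kappa I,
$$
and set $y_{t,p,j}=0$ otherwise. This element is known at the end of epoch $p'$. It lies in $\mathcal TE_j$ by (9), and
$$
\|y_{t,p,j}\|\le\frac{\|x_{t,j}\|}{\kappa(p-p'+1)}. \tag{10}
$$
Put $\xi_{t,p,j}=(Z_{p,j-1}-Z_{p',j-1})\,y_{t,p,j}$. By (9), this is a sum of martingale differences in the Hilbert space $\mathcal TE_j$. Hence
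$$
\mathbb E_{p'b}\|\xi_{t,p,j}\|^2\le3q^2n\|x_{t,j}\|^2/\kappa^2. \tag{11}
$$

**A good event.** Let $\mathcal G$ be the event that, for all $p$ and $j$,
$$
\sum_{t\text{ in epoch }p}\|x_{t,j}\|^2\le2b\qquad\text{and}\qquad\frac1\kappa\sum_{t\le pb}\|x_{t,j}\|\,\|\xi_{t,p,j}\|\le\frac12 .
$$
By Chebyshev's inequality, each condition of the first kind fails with probability at most $3/b$. By (11) and $\kappa\ge8n/q$, the left side of each condition of the second kind has mean at most
$$\sqrt3\,qn^{3/2}/\kappa^2\le\sqrt3/(64q^4).$$
There are at most $q^2$ pairs $(p,j)$. Markov's inequality and a union bound give
$$
\Pr(\mathcal G^c)\le3q^{-11}+\frac{\sqrt3}{32q^2}\le\frac1{3q^2}.
$$

**Induction on the columns.** We claim that on $\mathcal G$ we have $Z_{p,j}\preceq\kappa(p+j)I$ for all $p$ and $j$. This holds for $j=0$. Assume it for $j-1$. Then $P_{p,j}\succeq\kappa I$ for every $p$, and $P_{p,j}\,y_{t,p,j}=x_{t,j}-\xi_{t,p,j}$. Using (10),
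$$
\sum_{t\le pb}\|x_{t,j}^\top P_{p,j}^{-1}x_{t,j}\|
\le\sum_{t\le pb}\|x_{t,j}\|\Big(\|y_{t,p,j}\|+\frac{\|\xi_{t,p,j}\|}\kappa\Big)
\le\frac{2b(1+\ln q)}\kappa+\frac12\le1 .
$$
For $P\succ0$ we have $\|x^\top P^{-1}x\|=\|P^{-1/2}xx^\top P^{-1/2}\|$. It follows that $\sum_{t\le pb}x_{t,j}x_{t,j}^\top\preceq P_{p,j}$. Therefore $Z_{p,j}\preceq Z_{p,j-1}+P_{p,j}=\kappa(p+j)I$, which proves the claim.

**Conclusion.** On $\mathcal G$ we obtain
$$\sum_td_td_t^\top\preceq nI+Z_{q,r}\preceq(n+2q\kappa)I=(8k+9)nI.$$
By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $(3q^2)^{-1/2}\cdot\sqrt3\,qn=n$ to the expectation. ∎

### B.4 Completing the proof

Write $T=nw$ with $n=2^{14k}$. Let $h_s$ be the triangular part of $\epsilon_sH_s$, divided by $3k/2$. By (3), $\|h_s\|\le1$. Group the increments as
$$d_t=w^{-1/2}\sum_{(t-1)w<s\le tw}h_s,\qquad t=1,\dots,n.$$
For the corresponding filtration, these are martingale differences with $\mathbb E_{t-1}d_t^\top d_t\preceq I$ and $\mathbb E_{t-1}d_td_t^\top\preceq I$.

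In a Hilbert space, if $\|h\|\le1$, the average of $\|y+h\|^4$ and $\|y-h\|^4$ is at most $\|y\|^4+6\|y\|^2+1$. Summing this over one group gives $\mathbb E_{t-1}\|d_tE_j\|^4\le3$. So Lemma 11 applies.

Set $S=14k$, $\delta=1/(k+1)$, $\sigma^2=3$ and $d_t^{(0)}=d_t$. For $i=1,\dots,k$, apply Lemma 10 to $(d_t^{(i-1)})$, call the multipliers $\psi_t^{(i)}$, and put $d_t^{(i)}=d_t^{(i-1)}\psi_t^{(i)}$.

Each $d_t^{(i)}$ is $d_t$ times a predictable matrix of squared norm at most $(1+1/k)^k<3$. So the hypothesis of Lemma 10(d) holds at every stage, and $d_t^{(i)}d_t^{(i)\top}\preceq3d_td_t^\top$. Now decompose
$$
\sum_td_t=\sum_{i=1}^k\sum_td_t^{(i-1)}(I-\psi_t^{(i)})+\sum_td_t^{(k)}. \tag{12}
$$
By Lemmas 10(b) and 11, each of the first $k$ sums over $t$ has expected norm at most
$$
\big(3(8k+10)n+9(k+1)(14k)^2n\big)^{1/2}\le60k^{3/2}\sqrt n .
$$
By (2), orthogonality of martingale differences and Lemma 10(d), the last sum satisfies
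$$
\mathbb E\Big\|\sum_td_t^{(k)}\Big\|^2\le\mathbb E\sum_t\|d_t^{(k)}\|_2^2\le2^{-k}rn\le n .
$$
Hence $\mathbb E\|\sum_td_t\|\le61k^{5/2}\sqrt n$. Finally, $\|\sum_s\epsilon_sH_s\|\le3k\sqrt w\,\|\sum_td_t\|$, which gives Theorem 3. ∎

## Appendix C. Remaining Proofs for Sections 4 and 5

### C.1 Proof of Theorem 4

**The polylogarithmic bound.** Let $M=183k^{7/2}$ and fix a tree $(H_t)$. Choose a multiple $T_0$ of $2^{14k}$. Put $\theta=2M/\sqrt{T_0}$ and $\nu_t=\lfloor\|H_t\|/\theta\rfloor+1$.

We refine the tree into small steps. To generate $\epsilon_t$, run a simple random walk on the integers from $0$ until it reaches $\pm\nu_t$, and take the sign of its endpoint. This sign is uniform, and the walk has expected length $\nu_t^2$. Multiply each step of the walk by $H_t/\nu_t$. This represents $\sum_t\epsilon_tH_t$ as a stopped martingale whose steps have norm at most $\theta$. Its expected length is $\mathbb E\sum_t\nu_t^2$.

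Cut this martingale into runs of $T_0$ steps, padding the last run with zeros. Whether a run begins is determined by the past. Given that past, Theorem 3 bounds the expected norm of the run's sum by $M\theta\sqrt{T_0}=2M^2$. The expected number of runs is at most $1+\mathbb E\sum_t\nu_t^2/T_0$. Therefore
$$
\mathbb E\Big\|\sum_t\epsilon_tH_t\Big\|\le2M^2+\frac12\,\mathbb E\sum_t(\theta\nu_t)^2 .
$$
As $T_0\to\infty$ we have $\theta\nu_t\to\|H_t\|$. Hence $R(\mathcal K)\le2M^2\le7\cdot10^4k^7$.

**Comparison with other smoothings.** Suppose that $F\ge\lambda_{\max}$ and that $\nabla F$ is 1-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_1$. Then $F(X+H)+F(X-H)\le2F(X)+\|H\|^2$. Applying this along a tree gives $R(\mathcal K)\le F(0)$.

Renegar (2019, Proposition 3.1) proves that $F(X)=\ln\sum_j\exp\lambda_j(X)$ has such a gradient, where the $\lambda_j(X)$ are the eigenvalues defined by any hyperbolic polynomial for $\mathcal K^*$. Here $F(0)$ is the logarithm of the degree. So $R(\mathcal K)\le\ln\deg\mathcal K^*$.

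Next let $\Phi'$ be closed and 1-strongly convex on $\Delta_{\mathcal K}$, shifted to take values in $[-R',0]$. Its conjugate is also an admissible $F$, and $F(0)\le R'$. So $R'\ge R(\mathcal K)$.

**The lower bound.** Let $m=\lfloor\log_2r\rfloor$. List the sign vectors of length $m$ as $s^1,\dots,s^{2^m}$, and put $H_t=\sum_{j\le2^m}s^j_tE_j$ for $t\le m$. Then $\|H_t\|=1$, and $\lambda_{\max}(\sum_t\epsilon_tH_t)=m$ for every choice of signs. Hence $R(\mathcal K)\ge m/2$. ∎

### C.2 Proof of Proposition 2

The function $U$ is a supremum of convex functions, so it is convex. The zero tree and subadditivity of $\lambda_{\max}$ give $\lambda_{\max}\le U\le\lambda_{\max}+R(\mathcal K)$. Taking conjugates gives the domain and range of $\Phi$.

Joining a tree at $X+H$ and a tree at $X-H$ by a first step $H$ shows that
$$U(X+H)+U(X-H)\le2U(X)+\|H\|^2.$$
Consequently,
$$
\Phi(x)+\Phi(y)\ge\langle X,x+y\rangle-2U(X)+\langle H,x-y\rangle-\|H\|^2 .
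$$
Maximizing over $X$ and $H$ gives
$$\Phi(x)+\Phi(y)\ge2\Phi\Big(\frac{x+y}2\Big)+\frac14\|x-y\|_1^2.$$
For a closed function this is 1-strong convexity. In particular, if $x$ maximizes $\langle X,\cdot\rangle-\Phi$, then
$$
\langle X,z\rangle-\Phi(z)\le U(X)-\tfrac12\|z-x\|_1^2\qquad(z\in\Delta_{\mathcal K}). \tag{13}
$$

The rest is the argument of Syrgkanis et al. (2015). Put $G^t=\eta\sum_{s=1}^tm^s$, and let $z^t$ maximize $\langle G^t,\cdot\rangle-\Phi$. Thus $z^0=x^0$. Apply (13) first at $G^{t-1}+\eta m^{t-1}$ and then at $G^{t-1}$. This gives
$$
U(G^t)\le U(G^{t-1})+\eta\langle m^t,x^t\rangle+\eta\langle m^t-m^{t-1},z^t-x^t\rangle-\tfrac12\|z^t-x^t\|_1^2-\tfrac12\|x^t-z^{t-1}\|_1^2 .
$$
Adding the two instances of (13) that compare $z^t$ with $x^t$ gives $\|z^t-x^t\|_1\le\eta\|m^t-m^{t-1}\|$. Also,
$$\|x^t-z^{t-1}\|_1^2+\|z^{t-1}-x^{t-1}\|_1^2\ge\tfrac12\|x^t-x^{t-1}\|_1^2.$$
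Sum over $t$, and use $U(0)=R(\mathcal K)$ and $\langle G^T,x\rangle\le U(G^T)$. ∎

### C.3 Proofs of Theorems 5 and 6

By concavity, Proposition 2 bounds each player's regret. Assumption 1 and Cauchy–Schwarz give
$$
\sum_i\|m_i^t-m_i^{t-1}\|^2\le\Lambda^2\sum_i\|x_i^t-x_i^{t-1}\|_1^2 .
$$
Since $\eta\Lambda^2=1/(4\eta)$, the variation terms cancel when we sum over the players. This proves Theorem 5.

In the zero-sum case, Jensen's inequality gives, for all $x$ and $y$,
$$
f(\bar x_T,y)-f(x,\bar y_T)\le\frac1T\sum_{t=1}^T\big(f(x^t,y)-f(x,y^t)\big)\le\frac{\mathrm{Reg}_1(T)+\mathrm{Reg}_2(T)}T .
$$
Theorems 4 and 5 now give Theorem 6. ∎

## Appendix D. Proof of Theorem 7

### D.1 A learner for one cone

Let $T=2^S$. The learner receives $H_1,\dots,H_T\in V$ with $\|H_t\|\le1$. Their triangular parts $h_t$ have norm at most $\sigma_0=3k/2$.

Apply Lemma 10 repeatedly, $k$ times, as in Appendix B.4. This time use $n=T$, $d_t^{(0)}=h_t$, $\delta=1/(k+1)$ and $\sigma^2=3\sigma_0^2$. Part (c) applies at every stage. Writing $\ell_t^{(i)}$ for the functionals of stage $i$, we get
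$$
\Big\|\sum_td_t^{(k)}\Big\|_2^2\le\sigma_0^2T+\sum_tw_t(H_t),
$$
where
$$
w_t(H_t)=\sum_{i=1}^k2^{i-k}\ell_t^{(i)}(d_t^{(i-1)})+2\Big\langle\sum_{s<t}d_s^{(k)},d_t^{(k)}\Big\rangle_2 .
$$
Each $d_t^{(i)}$ is a predictable linear function of $H_t$. So $w_t$ is an element of $V^*$ that is known before $H_t$ arrives. The learner predicts
$$\hat x_t=w_t/(\sigma_0\sqrt T),$$
which need not lie in $\Delta_{\mathcal K}$. Computing it takes $O(kS)$ matrix products and inversions per round.

By (2) and the arithmetic-geometric mean inequality,
$$
2\Big\|\sum_td_t^{(k)}\Big\|\le\sigma_0\sqrt T+\frac{\|\sum_td_t^{(k)}\|_2^2}{\sigma_0\sqrt T}\le2\sigma_0\sqrt T+\sum_t\langle H_t,\hat x_t\rangle .
$$
By Lemma 10(b), each of the other $k$ sums in (12) has norm at most $\sigma S\sqrt{7kT}$. Since $\lambda_{\max}(\sum_tH_t)\le2\|\sum_th_t\|$, every input sequence satisfies
$$
\max_{x\in\Delta_{\mathcal K}}\sum_t\langle H_t,x-\hat x_t\rangle\le17k^{5/2}S\sqrt T. \tag{14}
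$$

### D.2 The saddle-point method

Let $\mathcal Z=\Delta_{\mathcal K_1}\times\Delta_{\mathcal K_2}$, with norm $\|(x,y)\|_1=\|x\|_1+\|y\|_1$. Its dual norm $\|\cdot\|$ is the maximum of the two operator norms. The map $m=(m_1,m_2)$ is $L$-Lipschitz for these norms.

Run one learner for each cone, and let $\hat z_t$ be their joint prediction. Iteration $t$ has three steps.

1. Compute
$$p_t\in\operatorname*{argmin}_{z\in\mathcal Z}\|z-\hat z_t\|_1,\qquad z_t\in\operatorname*{argmax}_{z\in\mathcal Z}\big\{\langle m(p_t),z\rangle-2L\|z-\hat z_t\|_1^2\big\}.$$
Put $\rho_t=\|z_t-\hat z_t\|_1$.

2. The optimality condition for $z_t$ supplies a subgradient $v_t$ of $2L\|\cdot-\hat z_t\|_1^2$ at $z_t$ such that $\langle m(p_t)-v_t,z-z_t\rangle\le0$ for all $z\in\mathcal Z$. Put $g_t=m(z_t)-m(p_t)+v_t$.

3. If $\rho_t=0$, return $z_t$. Otherwise give the two components of $g_t/(6L\rho_t)$ to the two learners.

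After $T$ iterations, return the average of the $z_t$ with weights proportional to $1/\rho_t$.

Each $\Delta_{\mathcal K_i}$ is a linear image of the trace-one PSD matrices, and $\|\cdot\|_1$ is the corresponding quotient of the nuclear norm. So the two problems in step 1 are semidefinite programs, and $v_t$ comes from a dual solution.

We now bound the gap. The subgradient satisfies $\|v_t\|=4L\rho_t$ and $\langle v_t,z_t-\hat z_t\rangle=4L\rho_t^2$. By the choice of $p_t$ we have $\|z_t-p_t\|_1\le2\rho_t$, so $\|m(z_t)-m(p_t)\|\le2L\rho_t$. It follows that
$$\|g_t\|\le6L\rho_t,\qquad\langle g_t,z_t-\hat z_t\rangle\ge2L\rho_t^2.$$
So the learners' inputs have norm at most 1. For every $z\in\mathcal Z$,
$$
\langle m(z_t),z-z_t\rangle\le\langle g_t,z-z_t\rangle\le\langle g_t,z-\hat z_t\rangle-2L\rho_t^2 .
$$
If $\rho_t=0$, then $g_t=0$ and $z_t$ is an exact saddle point.

Otherwise put $B=34k^{5/2}S$ and $P=\sum_t\rho_t$. Divide by $\rho_t$, sum over $t$, and apply (14) to both learners:
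$$
\sum_t\rho_t^{-1}\langle m(z_t),z-z_t\rangle\le6LB\sqrt T-2LP .
$$
Since $f$ is convex-concave, the gap of the output is at most the right side divided by $\sum_t\rho_t^{-1}$. Cauchy–Schwarz gives $\sum_t\rho_t^{-1}\ge T^2/P$. Hence
$$
\operatorname{gap}(\bar x,\bar y)\le\max_{P\ge0}\frac{P(6LB\sqrt T-2LP)}{T^2}=\frac{9LB^2}{2T}\le\frac{6000\,Lk^5S^2}T.\qquad∎
$$

## Appendix E. Details of Example 3

A product $a_{l,W}\,a_{l',W'}$ is either zero or $a_{l',W\cup W'}$. Also $a_{l,\emptyset}=E_l$, and the other generators are strictly block upper triangular. This gives (T1). For $l\le l'$, the product $a_{l,W}^\top\,a_{l',W'}$ is either zero or $a_{l',W'\setminus W}$. Together with its transpose, this gives (T2).

Arrange the sets $F$ in a tree, where the parent of $F$ is obtained by deleting its least element. A matrix $X\in V$ has the same principal submatrix $X_l$ on every subtree whose root has least element $l$. This submatrix has size $2^{l-1}$, and $X_r=X$. Put $p_l=\det X_l$. Expanding at the root gives
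$$
p_l=\zeta_l\prod_{i<l}p_i-\sum_{i<l}\big(y_i^\top\operatorname{adj}(X_i)\,y_i\big)\prod_{j<l,\ j\ne i}p_j .
$$
Here the root entry $\zeta_l$ and the entries of the vectors $y_i$ are independent variables that do not occur in $X_1,\dots,X_{l-1}$.

We show by induction that each $p_l$ is irreducible, starting from $p_1=\zeta_1$. The earlier $p_i$ are irreducible and have distinct degrees. The nonzero polynomial $y_i^\top\operatorname{adj}(X_i)y_i$ has smaller degree than $p_i$ in the entries of $X_i$, so $p_i$ does not divide it. Thus $p_l$ is affine in $\zeta_l$ with coprime coefficients, and is irreducible.

The boundary of $\mathcal K^*$ contains every point with $X_1,\dots,X_{r-1}\succ0$ and $p_r=0$. These points form the graph of a rational function for $\zeta_r$ over an open set of the other variables. So every polynomial that vanishes on the boundary is divisible by $p_r$. Since $p_r=\det X$ is itself a hyperbolic polynomial for $\mathcal K^*$, we conclude that $\deg\mathcal K^*=2^{r-1}$. ∎
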